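# Task Space Position Constrained Control through Kinematic Singularities: Generic Barrier Feedback Almost Surely Fails Only at Dead Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth adaptive barrier controller is analyzed for revolute manipulators with known kinematics, uncertain dynamics and full state measurement. No rank condition is placed on the Jacobian. Fix any $C^2$ task space reference that is bounded together with its first two derivatives. For almost every value of a small design weight and almost every admissible initial state, the error respects its bound for all time, unless the arm is caught in a component of the admissible joint set that shrinks to a point. This exception does not occur for planar chains, or for elbow arms with unequal links, on reachable references. Under gain conditions, the error tends to zero if the error tube eventually stays clear of the singularities. On finite horizons without vanishing components, the peak torque has a polynomial tail bound for the tangent barrier, whereas its tail can decay only logarithmically for the logarithmic barrier.

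## I. Introduction

A weakness of constrained tracking controllers for manipulators is that their guarantees stop at kinematic singularities. A barrier acting on the end effector error reaches the joints through the transposed Jacobian. At a singularity this torque can vanish however large the barrier force becomes, while the moving boundary of the constraint continues to supply energy. The usual Lyapunov argument then gives neither the error bound nor existence of the solution.

Barrier Lyapunov functions [3] were combined with desired model compensation [4] by Gul, Zergeroglu, Tatlicioglu and Kilinc [1]. They obtained joint error bounds and asymptotic tracking, with the same conclusion for a logarithmic and a tangent barrier. The task space problem was left open there and in [2]. Task space designs go back to [5], [6], and a prescribed performance regulator appears in [7]. A full rank Jacobian is the customary hypothesis, and it remains in use in recent safety designs [8]. Funnel control [9] needs a high gain property that is lost at a singularity. The barrier construction of [10] allows loss of relative degree strictly inside the safe set.

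Another line of research addresses singularities directly. Damped inverses [11] give up accuracy, retiming [12] alters the reference, and the continuation method of [13] extends model based feedback linearization. Almost global results for navigation functions [14] concern saddles inside a fixed free space, where energy decreases. In the present problem the saddles lie on a moving boundary, and the energy can become infinite in finite time.

In this work, the barrier spring of [1] is carried to task space without a rank condition, a planner or switching. There are three main results.

1. For a generic design weight and almost every initial state, the constraint can fail only when the arm's component of the admissible set disappears (Theorem 1). From such a state no controller could maintain it. "Almost every" cannot be replaced by "every" (Remark 1).
2. The two barriers of [1] are not equivalent in task space (Theorem 2). On a finite horizon without disappearing components, consider the torque needed for all initial states of bounded energy except a set of measure $\epsilon$. It is polynomial in $1/\epsilon$ for the tangent barrier. For the logarithmic barrier with $n$ joints it can be at least $\exp(c\epsilon^{-2/n})$.
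3. For small weights and reachable references, no component disappears for planar chains or for elbow arms with unequal links (Theorem 3).

To my knowledge, this is the first such guarantee for a smooth adaptive controller when singular configurations on the constraint boundary can annihilate the barrier torque. The phase volume argument follows the idea of Saari's work on collisions [15]. The self-similar frame in the energy estimate is related to the transformation of Berry and Klein [16].

## II. Robot Model and Properties

The manipulator is described by
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau,\qquad x=h(q),\tag{1}$$
where $q\in\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, $x\in\mathbb R^m$, and $F_d$ is constant and positive semidefinite. The Jacobian is $J=Dh$. Throughout, $D$ and $\nabla$ act on $q$, and $|\cdot|$ is the Euclidean norm or its induced norm.

**Property 1.** The maps $M,G,h$ are smooth on $\mathbb T^n$, and $M$ is symmetric and positive definite.

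**Property 2.** The matrix $C$ is formed from the Christoffel symbols of $M$. In particular, it is linear in its second argument, $C(q,a)b=C(q,b)a$, and $\dot M-2C$ is skew-symmetric.

**Property 3.** The left side of the dynamics in (1) equals $Y(q,\dot q,\ddot q)\theta$, where $Y$ is known and smooth and $\theta\in\mathbb R^p$ is unknown.

## III. Control Problem and Error System Development

Let $x_d$ be $C^2$, with $x_d,\dot x_d,\ddot x_d$ bounded, and set $e=x_d-h(q)$. Given $\Delta>0$, the first objective is
$$|e(t)|<\Delta\qquad\text{for all }t\ge0.\tag{2}$$
The second is $e(t)\to0$. The map $h$ is known, and $q,\dot q$ are measured.

Let $J^\sharp(q)$ be any smooth $n\times m$ matrix function on $\mathbb T^n$, and put $\mathcal R=\{q:JJ^\sharp=I\}$. A standard choice is the damped inverse [11]
$$J^\sharp=J^T\big(JJ^T+\psi(\det JJ^T)I\big)^{-1},$$
where $\psi\ge0$ is smooth, positive at zero, and zero beyond a small threshold. For this choice, $\mathcal R$ contains every configuration outside a neighborhood of the singular set. With $\alpha>0$, define
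$$v(t,q)=J^\sharp(\dot x_d+\alpha e),\qquad r=v-\dot q,\qquad Y_d(t,q)=Y(q,v,\partial_tv+Dv\,v).$$
The functions $v$, $Dv$ and $Y_d$ are bounded and do not involve the measured velocity. Properties 2 and 3 give the open loop error system
$$M\dot r=-C(q,\dot q)r-\big(M\,Dv+C(q,v)+F_d\big)r+Y_d\theta-\tau.\tag{3}$$

## IV. Control Design

Define the weight $w$ and the margin $g$ by
$$w(q)=1+\xi_0+\sum_{i=1}^n(\xi_i\cos q_i+\xi_{n+i}\sin q_i),\qquad g(t,q)=1-\frac{w(q)|e|^2}{\Delta^2}.$$
The vector $\xi$ lies in the cone $\xi_0\ge\sum_{i\ge1}|\xi_i|$ and may be arbitrarily small. Since $w\ge1$, the inequality $g>0$ implies $|e|<\Delta$. Configurations with $g>0$ are called *admissible*, and solutions are always understood to lie in this region.

For $k>0$, the two barriers of [1] take the form
$$\beta(g)=-k\ln g\qquad\text{or}\qquad\beta(g)=k\tan\big(\tfrac\pi2(1-g)\big).$$
Write $\lambda=-\beta'(g)$. On $(0,1]$ both barriers satisfy
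$$\beta\ge0,\qquad\lambda\ge k,\qquad g\lambda\le\beta+2k.\tag{4}$$
For the tangent barrier, the last inequality holds because $(s-\sin s\cos s)/\sin^2s$ increases to $\pi/2$ on $(0,\pi/2]$.

With constant, symmetric, positive definite $K_r$ and $\Gamma$, the controller is
$$\tau=Y_d\hat\theta+K_rr+\lambda\nabla g,\qquad\dot{\hat\theta}=\Gamma Y_d^Tr.\tag{5}$$
When $\xi=0$, the last torque term is $J^TK_ee$ with the error dependent gain $K_e=2\lambda/\Delta^2$.

A *contact* is a point $(T,q_*)$ at which $g=0$ and $\nabla g=0$. The weight serves only to secure the following condition.

**(N)** At every contact, $\partial_tg\ne0$ and $\nabla^2g$ is nonsingular.

**Lemma 1.** For every $h$, $x_d$ and $\Delta$, condition (N) holds for almost every $\xi$.

*Proof.* Extend $x_d$ to a $C^2$ function on $\mathbb R$, and let $\Psi(t,q,\xi)=(g,\nabla g)$. For each $q$, the affine map $\xi\mapsto(w,\nabla w)$ has rank $n+1$. At a zero of $\Psi$ one has $e\neq0$, so $\partial_\xi\Psi$ is onto. Hence $\Psi^{-1}(0)$ is a $C^1$ manifold of dimension $2n+1$. By Sard's theorem, almost every $\xi$ is a regular value of its projection to the $\xi$ space. For such $\xi$, the matrix $\partial_{(t,q)}\Psi$ is invertible at every contact. Its determinant there is $\partial_tg\,\det\nabla^2g$. ∎

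Thus $\xi$ may be drawn at random without knowledge of the reference. Under (N), contacts are isolated, so a bounded time interval contains finitely many.

A contact is *closing* if $\partial_tg<0$, and its time is then a *closing instant*. A closing contact is a *dead end* if $\nabla^2g$ is negative definite. Otherwise it is a *pinch*.

Around a dead end $(T,q_*)$ there is a closed ball on which $g(T,q)<0$ for $q\neq q_*$. The boundary of this ball is inadmissible for $t$ near $T$. Any continuous admissible motion that is inside the ball shortly before $T$ must therefore tend to $q_*$ and lose admissibility at $T$, whatever the torque. A solution on $[0,T)$ that tends to a dead end in this way is called *trapped*.

## V. Stability Analysis

Measure means Lebesgue measure in the state $(q,\dot q,\hat\theta)$.

**Theorem 1.** Consider (1) and (5), with either barrier, and assume (N).

(a) For almost every admissible initial state, the solution either is trapped or exists on $[0,\infty)$ and satisfies (2). No gain condition is needed.

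(b) Suppose also that
$$\lambda_{\min}(K_r)>\sup|M\,Dv+C(q,v)|,\qquad\sup|\nabla w|\,|v|\le\alpha,\tag{6}$$
and that, from some time $t_*$ on, all admissible configurations belong to $\mathcal R$. Then along every solution on $[0,\infty)$, the signals $\dot q,\hat\theta,\tau$ are bounded and $e,\dot e\to0$.

*Proof.* In Steps 1–6 a finite horizon is fixed. Positive constants $c$, and constants in $O(\cdot)$, may depend on the robot, the controller, the reference, the horizon and the number $\delta$ introduced below. They never depend on the solution, on $t$ or on $\varepsilon$.

*Step 1: volume and energy.* The closed loop has the form
$$M\ddot q+C(q,\dot q)\dot q=\lambda\nabla g+f,\qquad|f|\le c(1+|\dot q|+|\hat\theta|),\qquad|\dot{\hat\theta}|\le c(1+|\dot q|),\tag{7}$$
where $f=Y_d\hat\theta+K_rr-G-F_d\dot q$.

In the variables $(q,M\dot q,\hat\theta)$, the inertial and barrier terms form a Hamiltonian vector field. The divergence of the full field is therefore $-\operatorname{tr}((K_r+F_d)M^{-1})$, which is bounded. By Liouville's formula, *the flow changes measure by a factor bounded above and below, wherever it is defined.*

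For a $C^1$ field $u(t,q)$, put $\omega=\dot q-u$ and
$$H_u=1+2k+\tfrac12\omega^TM\omega+\beta(g)+\tfrac12|\hat\theta|^2,\qquad E=H_0.$$
A solution can be continued as long as $E$ stays bounded. By (4),
$$g\lambda+\tfrac12\omega^TM\omega\le H_u,\qquad E\le c(H_u+|u|^2),\qquad H_u\le c(E+|u|^2).\tag{8}$$
Equation (7) gives
$$M\dot\omega+C(q,\dot q)\omega=\lambda\nabla g+f-M(\partial_tu+Du\,\omega+Du\,u)-C(q,\dot q)u.$$
Since $\frac d{dt}\beta(g)=-\lambda(\partial_tg+\dot q^T\nabla g)$, skew-symmetry yields
$$\dot H_u=-\lambda(\partial_tg+u^T\nabla g)-\omega^TM\,Du\,\omega+\mathcal E,\tag{9}$$
where
$$|\mathcal E|\le c(1+|u|)H_u+c\big(|\partial_tu|+|Du||u|+|u|^2\big)\sqrt{H_u}.$$

*Step 2: intervals without closing instants.* On such a compact interval $[t_1,t_2]$, every zero of $g$ has $\nabla g\ne0$ or $\partial_tg>0$. By compactness, $\partial_tg+b|\nabla g|^2>0$ on $\{g=0\}$ for a large constant $b$. This expression is then at least $-cg$ on $\{g\ge0\}$. Taking $u=b\nabla g$ in (9) gives $\dot H_u\le cH_u$. Hence every solution crosses the interval, with
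$$E(t)\le cE(t_1).\tag{10}$$

*Step 3: energy near a closing instant.* Fix a closing instant $T>0$ and write $\sigma=|t-T|$. Set $N=4n+2p+16$ and fix $0<\delta<1/(4N)$. It will be shown that, for some $\sigma_0\in(0,1]$,
$$E(T-\sigma)\le c\,\sigma^{-1-\delta}E(T-\sigma_0),\qquad0<\sigma\le\sigma_0,\tag{11}$$
$$E(T+\sigma)\le c\,\varepsilon^{-\delta}\big(E(T+\varepsilon)+\varepsilon^{-1}\big),\qquad0<\varepsilon\le\sigma\le\sigma_0.\tag{12}$$

Near a closing contact at time $T$, measure $q$ from the contact. Let $a=-\partial_tg>0$ and $A=\nabla^2g$ be evaluated there. Then
$$\begin{aligned}g&=-a(t-T)+\tfrac12q^TAq+O(|q|^3+\sigma|q|+\sigma^2),\\ \nabla g&=Aq+O(|q|^2+\sigma),\qquad\partial_tg=-a+O(|q|+\sigma).\end{aligned}\tag{13}$$
Choose a function $\varrho(q)$ that equals the distance to each of these contacts near that contact, and is smooth and positive elsewhere. The field $u$ will be assembled from two parts.

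The *outer field* is $u_o=b\nabla g/\varrho^2$. For large $b$ and small $\sigma_0$, at admissible points with $\sigma\le\sigma_0$, $\varrho>0$ and $\varrho^2\ge\sigma$, it satisfies
$$\partial_tg+u_o^T\nabla g\ge-cg,\qquad|u_o|\le c/\varrho,\qquad|Du_o|+|\partial_tu_o|\le c/\varrho^2.\tag{14}$$
The last two bounds follow from $|\nabla g|\le c\varrho$. For the first, invertibility of $A$ and (13) give $|\nabla g|\ge\varrho/c$ when $\sigma\le\varrho^2$ and $\varrho$ is below a fixed small number. A large $b$ settles this region. On its complement, the compactness argument of Step 2 applies.

The *inner field* is $u_i=\kappa q/(t-T)$, where $\kappa=\frac12+\frac\delta8$. In any region $|q|=O(\sqrt\sigma)$, (13) gives $q^T\nabla g=2g+2a(t-T)+O(\sigma^{3/2})$. For small $\sigma$ it follows that
$$\partial_tg+u_i^T\nabla g=\frac{2\kappa g}{t-T}+(2\kappa-1)a+O(\sqrt\sigma)\ge\frac{2\kappa g}{t-T}.\tag{15}$$

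For $R\ge1$, choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,R]$ and $|s\chi'(s)|\le1/R$. This is possible because $\int^\infty ds/s$ diverges. Evaluate $\chi$ at $\varrho^2/\sigma$ and set
$$u=\chi u_i+(1-\chi)u_o.$$
For small $\sigma$, the first term is supported in disjoint balls about the contacts. One has $|\nabla\chi|\le2/(R\varrho)$, and $\varrho^2\ge R\sigma$ wherever $\chi\ne1$. Consequently,
$$\Big|Du-\frac{\kappa\chi}{t-T}I\Big|\le\frac{c}{R\sigma},\qquad|u|\le c_R\sigma^{-1/2},\qquad|\partial_tu|\le c_R\sigma^{-3/2},$$
where only $c_R$ depends on $R$. Substitution into (9), together with (14) and (15), gives
$$\dot H_u\le-\frac{2\kappa\chi}{t-T}\Big(g\lambda+\tfrac12\omega^TM\omega\Big)+\Big(\frac c{R\sigma}+\frac{c_R}{\sqrt\sigma}\Big)H_u+\frac{c_R\sqrt{H_u}}{\sigma^{3/2}}.$$
By (8), the first term is at most $(1+\delta/4)H_u/\sigma$ before $T$, and it is nonpositive after $T$. Choose $R$ large, and then $\sigma_0$ small, so that the second term is at most $\delta H_u/(2\sigma)$. By Young's inequality, the third is at most $\delta H_u/(4\sigma)+c\sigma^{-2}$. Therefore
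$$\frac d{dt}(\sigma^{1+\delta}H_u)\le c\sigma^{\delta-1}\quad(t<T),\qquad\frac d{dt}(\sigma^{-\delta}H_u)\le c\sigma^{-2-\delta}\quad(t>T).$$
Integration and (8) prove (11) and (12).

In Steps 4 and 5, $\varepsilon>0$ is small and $E(T-\sigma_0)\le\varepsilon^{-\delta}$. By (11),
$$E(T-\sigma)\le c\,\varepsilon^{-2\delta}/\sigma,\qquad\varepsilon\le\sigma\le\sigma_0.\tag{16}$$

*Step 4: solutions that keep clear of the contacts.* Suppose that $\varrho>\varepsilon^{1/2-2\delta}$ at time $T-\varepsilon$. On $[T-\varepsilon,T+\varepsilon]$, as long as $\varrho^2\ge\varepsilon$, (9) and (14) give
$$\dot H_{u_o}\le c\,\varepsilon^{-1}\big(H_{u_o}+\varepsilon^{-1}\big).$$
Hence $E\le c\varepsilon^{-1-2\delta}$, and the distance traveled is at most $c\varepsilon^{1/2-\delta}$. Since $\varrho$ is Lipschitz, $\varrho^2>\varepsilon$ persists throughout the interval. By (12), the solution reaches $T+\sigma_0$, and
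$$E\le c\,\varepsilon^{-1-3\delta}\qquad\text{on }[T-\sigma_0,T+\sigma_0].\tag{17}$$

*Step 5: solutions that approach a contact.* Suppose instead that $q(T-\varepsilon)$ is within $\varepsilon^{1/2-2\delta}$ of a closing contact. If the contact is a dead end, the solution is trapped. Assume it is a pinch.

Lift the motion to $\mathbb R^n$ so that this nearby contact is the origin, and put $\Lambda=\varepsilon^{-4\delta}$. Integrating the speed bound from (16), and using (7), gives at time $T-\sigma$
$$E\le c\Lambda/\sigma,\qquad|q|\le c\sqrt{\Lambda\sigma},\qquad|\hat\theta|\le c\sqrt\Lambda,\qquad\varepsilon\le\sigma\le\sigma_0.\tag{18}$$
The position and velocity ranges in (18) compensate each other in volume, so a further gain is needed. It comes from the unstable direction of the pinch.

Since $A$ has a positive eigenvalue, there are $\mu>0$ and $z\ne0$ with $Az=\mu M(0)z$. Let $y=z^TM(0)q$. The expansion
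$$M^{-1}\nabla g=M(0)^{-1}Aq+O(|q|^2+\sigma)$$
holds on all of $\mathbb R^n$, because the relevant derivatives are bounded. Thus (7) and (18) yield
$$\ddot y=\lambda\big(\mu y+O(\Lambda\sigma)\big)+O(\Lambda/\sigma).\tag{19}$$
Compare $y$ with
$$\bar y=c_1\sqrt{\Lambda\varepsilon}+c_1\Lambda\sigma(1-\ln\sigma),\qquad\ddot{\bar y}=-c_1\Lambda/\sigma.$$
For large $c_1$, one has $|y|\le\bar y$ at $\sigma=\varepsilon$ and at $\sigma=\sigma_0$. Moreover, wherever $y>\bar y$, the first term of (19) is nonnegative and $\ddot y-\ddot{\bar y}>0$. So $y-\bar y$ has no positive maximum. The same argument applies to $-y$, and hence $|y|\le\bar y$.

Put $\sigma_1=\sqrt\varepsilon$ and $I=[T-2\sigma_1,T-\sigma_1]$. Since $1-\ln\sigma_1\le c\Lambda$,
$$|y|\le c\Lambda^2\sigma_1\qquad\text{on }I.\tag{20}$$
By (18), $|q|$ is small on $I$, so $-\partial_tg\ge a/2$ there. Equation (9) with $u=0$ reads $\dot E=-\lambda\partial_tg+O(E)$. It follows that $\int_I\lambda\,dt\le c\Lambda/\sigma_1$. Then (19) and (20) give $\int_I|\ddot y|\,dt\le c\Lambda^3$. By (20) and the mean value theorem, $|\dot y|\le c\Lambda^2$ somewhere in $I$. Therefore
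$$|\dot y|\le c\Lambda^3\qquad\text{on }I.\tag{21}$$

Complete $y$ to a linear coordinate system. By (18), (20) and (21), the state at time $T-\sigma_1$ lies in a set of measure at most
$$c\,\big(\sqrt{\Lambda\sigma_1}\sqrt{\Lambda/\sigma_1}\big)^{n-1}\cdot\Lambda^2\sigma_1\cdot\Lambda^3\cdot\Lambda^{p/2}=c\,\varepsilon^{1/2-N\delta}.$$
By Step 1, the corresponding states at time $T-\sigma_0$ obey the same bound.

*Step 6: proof of (a).* Steps 4 and 5 establish the following statement.

> **(P)** Among the states at time $T-\sigma_0$ with $E\le\varepsilon^{-\delta}$, all except a set of measure at most $c\varepsilon^{1/2-N\delta}$ either are trapped or reach $T+\sigma_0$ and satisfy (17).

Let $Z$ be the set of states at time $T-\sigma_0$ that are neither trapped nor continued to $T+\sigma_0$. For every $L$, letting $\varepsilon\to0$ in (P) shows that $Z\cap\{E\le L\}$ is null. Thus $Z$ is null, and so is its preimage at time zero.

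Every solution exists for some positive time, and by Step 2 it can end only at a closing instant. There are countably many such instants in $(0,\infty)$, which proves (a).

*Step 7: proof of (b).* Let $\tilde\theta=\theta-\hat\theta$ and
$$V=\tfrac12r^TMr+\beta(g)+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta.$$
Equations (3) and (5) give
$$\dot V=-r^T\big(K_r+F_d+M\,Dv+C(q,v)\big)r-\lambda(\partial_tg+v^T\nabla g).$$
For $t\ge t_*$ one has $Jv=\dot x_d+\alpha e$, so
$$\partial_tg+v^T\nabla g=(2\alpha w-v^T\nabla w)\frac{|e|^2}{\Delta^2}\ge\frac{\alpha|e|^2}{\Delta^2}.$$
By (4) and (6), $\dot V\le-c(|r|^2+|e|^2)$ on $[t_*,\infty)$. Hence $r$, $\hat\theta$ and $1/g$ are bounded, and so are $\dot q,\tau,\dot r,\dot e$. Also $r,e\in\mathcal L_2$. Barbalat's lemma gives $r,e\to0$, and then $\dot e=-\alpha e+Jr\to0$. ∎

The same estimates control the torque. Fix $t_f>0$ and $L>0$. Let $P(U)$ be the measure of the set of initial states with $E(0)\le L$ whose solution either fails to exist on $[0,t_f]$ or has $|\tau|>U$ somewhere on that interval.

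**Theorem 2.** Assume (N).

(a) If $[0,t_f]$ contains no dead end, there are $\gamma,c>0$ such that, for large $U$,
$$P(U)\le cU^{-\gamma/2}\ \text{ (tangent barrier)},\qquad P(U)\le c(\ln U)^{-\gamma}\ \text{ (logarithmic barrier)}.$$
If there is only one closing instant, any $\gamma<1/2$ is allowed.

(b) Suppose that the earliest contact occurs at a time $T\in(0,t_f)$ and that there is a pinch at that time. For the logarithmic barrier and sufficiently large $L$, there is $c>0$ such that $P(U)\ge c(\ln U)^{-n/2}$ for large $U$.

*Proof.* (a) The initial set is compact and remains in a compact admissible set for a short time, so contacts at $t=0$ may be ignored. If no closing instant remains, (10) suffices.

Otherwise, apply (P) at the successive closing instants with $\varepsilon_1=\varepsilon$ and $\varepsilon_{j+1}=\varepsilon_j^{2/\delta}$, and use (10) in between. This is permitted because $c\varepsilon_j^{-1-3\delta}\le\varepsilon_{j+1}^{-\delta}$ for small $\varepsilon$. By Step 1, the discarded initial states have total measure at most $c\varepsilon^{1/2-N\delta}$. Along all other solutions, $E$ is bounded by a fixed power of $1/\varepsilon$.

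Thus the set of initial states with $\sup E>B$ has measure at most $cB^{-\gamma}$ for some $\gamma>0$. With one closing instant, $\gamma=(1/2-N\delta)/(1+3\delta)$, which tends to $1/2$ as $\delta\to0$. Finally, $|\tau|\le c(\sqrt E+\lambda)$, where $\lambda\le cE^2$ for the tangent barrier and $\lambda\le k\exp(E/k)$ for the logarithmic one.

(b) Put the pinch at the origin and use (13). Choose closed concentric balls $\mathcal B\subset\mathcal B'$, of different radii, on which $q^TAq>0$. For small $s>0$, consider the states at time $T$ with
$$q\in s\mathcal B,\qquad|\dot q|\le1,\qquad|\hat\theta|\le1.$$
Their measure is $cs^n$, and their margins are comparable to $s^2$.

First follow them backward. While $|\dot q|,|\hat\theta|\le2$ and $s+\sigma$ is small, one has $|\nabla g|\le c(s+\sigma)$ and $\dot g\le-a/2$. Hence $g\ge(s^2+\sigma)/c$ and
$$|\ddot q|\le c+c\,\frac{s+\sigma}{s^2+\sigma},\qquad|\dot{\hat\theta}|\le c.$$
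The integrals of these bounds over $0\le\sigma\le\sigma_2$ are $O(\sigma_2+s\ln(1/s))$. For a fixed small $\sigma_2$ and all small $s$, the assumed bounds therefore persist. The states at time $T-\sigma_2$ then have uniformly bounded $E$.

The form (7) is preserved by time reversal, and $[0,T-\sigma_2]$ has no contact. Step 2 thus carries these states back into $\{E(0)\le L\}$, with $L$ independent of $s$. By Step 1, they occupy measure at least $cs^n$ there.

Now follow them forward. Fix $c_2$ so that $2g/a<c_2s^2$ at time $T$ for all these states. For a small $\eta>0$, consider the interval on which
$$q\in s\mathcal B',\qquad|\dot q|\le\eta/s,\qquad|\hat\theta|\le2,\qquad t-T\le c_2s^2.\tag{22}$$
On it, $|\nabla g|$ is comparable to $s$, and $\dot g=-a+O(s+\eta)\le-a/2$. The last limit in (22) therefore cannot be reached while $g>0$. The displacement is at most $c_2\eta s$, and $\hat\theta$ changes by $O(s)$, so the first and third limits are not reached either.

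Since $|\ddot q|\le cs/g+c/s^2$ and $\dot g\le-a/2$, integration gives
$$|\dot q|\le c+cs\ln(1/g).$$
For a small fixed $\eta'>0$, the second limit in (22) is thus not reached while $g\ge\exp(-\eta'/s^2)$. The decreasing margin must attain this value. At that moment $|\lambda\nabla g|\ge cs\exp(\eta'/s^2)$, while the remaining torque is $O(1/s)$. Taking $U=\exp(\eta'/(2s^2))$ proves (b). ∎

It remains to identify arms that have no dead ends.

**Theorem 3.** Let $h$ be the tip position of either

(i) a planar revolute chain with at least two links, of any lengths $l_j>0$; or

(ii) such a chain whose plane turns about an in-plane axis through its first joint, provided that no signed sum $\sum\pm l_j$ vanishes.

For every $\Delta>0$ there is $\xi_*>0$ such that, when $|\xi|<\xi_*$, no reference in $h(\mathbb T^n)$ has a dead end. Hence, for each such reference and almost every such $\xi$, (2) holds from almost every admissible initial state.

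Case (ii) includes the elbow arm with unequal links, with both its shoulder and its elbow singularities.

*Proof.* It suffices to show that, for reachable $x$, every critical point of $|h-x|^2$ with $|h-x|=\Delta$ has a negative Hessian direction. Indeed, dead ends along a sequence $\xi\to0$ would accumulate at such a point with positive semidefinite Hessian.

(i) In absolute link angles, $h=\sum l_j\exp(\mathrm i\vartheta_j)$. At a critical point, every link is parallel to $x-h$. Rotate the plane so that $x-h=\Delta$. The links are then real numbers $s_j=\pm l_j$, and $x=\rho+\Delta$ with $\rho=\sum s_j$. The quadratic term of $|h-x|^2$ in the angle increments $\phi$ is
$$Q(\phi)=\Big(\sum s_j\phi_j\Big)^2+\Delta\sum s_j\phi_j^2.$$
Since $x$ is reachable, some $s_j$ is negative. If two are negative, take a nonzero $\phi$ supported on them with $\sum s_j\phi_j=0$. Then $Q<0$.

Otherwise, let $s_1=-l_1$ be the only negative one, and let $\ell$ be the sum of the other lengths, so that $\rho=\ell-l_1$.

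- If $\rho>0$, take $\phi_1=\ell$ and all other $\phi_j=l_1$. Then $Q=-\Delta l_1\ell\rho<0$.
- If $\rho=0$, take $\phi_1=1+\eta$ and all other $\phi_j=1$. Then $Q=-2\Delta l_1\eta+O(\eta^2)<0$ for small $\eta>0$.
- If $\rho<0$, reachability gives $|x|\ge-\rho$. Since $x>\rho$, it follows that $x>0$. Taking every $\phi_j=1$ gives $Q=\rho x<0$.

(ii) Let $\zeta=\sum l_j\exp(\mathrm i\vartheta_j)$, let $q_0$ be the base angle, and put $X=x_1\cos q_0+x_2\sin q_0$. Then
$$|h-x|^2=|\zeta|^2-2X\operatorname{Re}\zeta-2x_3\operatorname{Im}\zeta+|x|^2.$$
At a critical point, $X'\operatorname{Re}\zeta=0$. If $X'=0$, then $x$ is a reachable point of the chain's plane, and (i) applies.

Otherwise $\operatorname{Re}\zeta=0$, so the second derivative in $q_0$ vanishes. The mixed derivatives $2X'l_j\sin\vartheta_j$ cannot all vanish, since this would give $\sum\pm l_j=0$. A symmetric matrix with a zero diagonal entry in a nonzero row is indefinite. ∎

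A robot often starts from one prescribed state, such as rest. A small random signal covers this case.

**Corollary 1.** Assume (N), and let $[0,t_1]$, with $t_1>0$, contain no closing instant. During this interval only, add
$$d(t)=\sum_{j\ge1}2^{-j}d_j\sin(j\pi t/t_1)$$
to the torque, where the $d_j$ are independent and uniform on an arbitrarily small ball in $\mathbb R^n$. Draw $\hat\theta(0)$ independently from a density. Then, for *every* admissible $(q(0),\dot q(0))$, the alternative in Theorem 1(a) holds with probability one.

*Proof.* By Step 2, the state at $t_1$ is defined for all $(\hat\theta(0),d)$, and it is a $C^1$ function of them. Its derivative is onto. To see this, prescribe any $C^2$ variation of $q$ with zero initial data, and any terminal variation of $\hat\theta$. The linearized update law determines the variation of $\hat\theta(0)$, and full actuation determines that of $d$.

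The sines span a dense subspace of $\mathcal L_2$. At each point, therefore, the derivative with respect to $(\hat\theta(0),d_1,\dots,d_j)$ is already onto for some $j$. Preimages of null sets under submersions are null. Fubini's theorem and a union over $j$ show that the state at $t_1$ avoids any given null set almost surely. Theorem 1(a), started at $t_1$, completes the proof. ∎

**Remark 1.** The exceptional set in Theorem 1(a) can be nonempty. Take a planar two link arm with $\xi=0$ and $\Delta<\frac12\min(l_1,l_2)$. During $[0,1]$, let $x_d$ move radially at constant speed from radius $l_1+l_2$ to radius $l_1+l_2-2\Delta$.

The only contact is the stretched configuration at $t=1/2$. It is closing, and $Q$ is indefinite there, so it is a nondegenerate pinch. In reversed time it is not closing, so by Step 2 every admissible state at $t=1$ can be continued back to $t=0$.

If every forward solution also survived, the two admissible state spaces would be homeomorphic. But the first is connected, while the second has separate elbow up and elbow down components. This example also meets the hypotheses of both parts of Theorem 2 with $t_f=1$.

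## VI. Conclusions

With a generic weight, the barrier spring of [1] keeps the task error within its bound through kinematic singularities from almost every admissible state, unless the arm is trapped in a dead end. For small weights and reachable references, the arms of Theorem 3 have no dead ends. Passage through a singularity also separates the two barriers and gives a quantitative reason to prefer the tangent one.

The torque estimates concern finite horizons, and convergence is proved only when the error tube eventually avoids the singularities. Long term torque bounds under infinitely many crossings, and constraint sets with corners, are not treated here.
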